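# A CONDITIONAL CUBIC LOWER BOUND FOR TUNING RANKRLS BY EXACT LEAVE-PAIR-OUT AUC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pahikkala, Airola, Boberg and Salakoski showed that exact leave-pair-out cross-validation (LPOCV) for RankRLS takes $O(m^2)$ operations on $m$ examples, after a preprocessing step that depends on the regularization parameter. We study how far this can be improved when LPOCV is used to choose that parameter by ranking error, or equivalently by AUC for binary labels.

Unless the Orthogonal Vectors hypothesis fails, finding the best of $T=m^\tau$ candidates, $0<\tau\le1$, requires $m^{2-o(1)}T$ time. For $T=m$ the bound is cubic, whatever the exponent of matrix multiplication. It holds on instances whose features are well conditioned after rescaling and whose hold-out predictions have inverse polynomial margins, but whose scales may span an exponential range. For these instances and $m^{5/6}\le T\le m$ we give a matching algorithm. Under the 3-Orthogonal Vectors hypothesis, the cubic bound also holds for polynomially conditioned kernel matrices with small integer entries.

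Without any hypothesis, we show that the LPOCV error curve has $\Theta(m^3)$ local minima in the worst case. For rational data of polynomial bit length, the whole curve can be computed in $m^{3+o(1)}$ unit-cost operations.

## 1. INTRODUCTION

RankRLS learns a ranking by fitting differences of scores with regularized least-squares. Its performance can be estimated by holding out each pair of examples and checking whether the pair is ordered correctly. For binary labels this estimates the area under the ROC curve (AUC) [Airola et al., 2011]. After an approximation by [Cortes et al., 2007], an exact algorithm was given by [Pahikkala et al., 2008]. It inverts one $m\times m$ matrix and then spends constant time on each pair.

In model selection the computation is repeated for many values of the regularization parameter $\lambda$, and only the best value is wanted. One may therefore hope to share most of the work. An eigendecomposition makes this possible for training RankRLS [Pahikkala et al., 2009] and for leave-one-out cross-validation [Rifkin and Lippert, 2007]. We show that the preprocessing for LPOCV can also be shared. In contrast, a polynomial improvement of the remaining cost of $m^2$ per candidate would give a subquadratic algorithm for Orthogonal Vectors.

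The closest lower bounds we know are those of [Backurs et al., 2017], who gave conditional quadratic bounds for high-accuracy training of kernel methods. Our bound is cubic, and so exceeds the cost of inverting the kernel matrix. Conditional cubic bounds are known for colored triangle problems [Abboud et al., 2015, Chan et al., 2022], and we borrow from fine-grained complexity the standard idea of splitting one instance into many small ones. The new ingredient is a training set in which $\lambda$ selects the small instance that LPOCV solves.

The shape of cross-validation curves has also been studied. [Stephenson et al., 2021] showed that the leave-one-out loss of ridge regression can have several local minima. [Shibagaki et al., 2015] certified approximately optimal parameters for classifiers, and [Gärtner et al., 2012] constructed exponentially long regularization paths for support vector machines. We determine the corresponding worst case for the LPOCV ranking error of RankRLS.

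## 2. PRELIMINARIES

A training set consists of inputs $x_1,\dots,x_m$, where $m\ge4$, and scores $Y=(y_1,\dots,y_m)^{\mathrm T}$. Its kernel matrix $K$ is positive semidefinite. We write $P=I-\vec1\vec1^{\mathrm T}/m$ for the centering matrix, $\|\cdot\|$ for the Euclidean or spectral norm, and $\preceq$ for the semidefinite order.

*Time* refers to a random access machine with words of logarithmic length. *Unit-cost operations* are arithmetic operations, comparisons and extractions of radicals on numbers of any length.

We reduce from three problems. Each concerns lists of $N$ vectors of dimension $D$.

- **Orthogonal Vectors (OV).** Given two lists of binary vectors, decide whether $a^{\mathrm T}b=0$ for some $a$ in the first list and $b$ in the second.
- **Positive Inner Product.** Given two lists of integer vectors with entries of absolute value at most $ND$, decide whether $a^{\mathrm T}b>0$ for some such pair.
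- **3-OV.** Given three lists of binary vectors, decide whether $\sum_s a_sb_sc_s=0$ for some choice of one vector from each list.

The maps $a\mapsto(-a,1)$ and $b\mapsto(b,1)$ make OV a special case of Positive Inner Product. The *OV hypothesis* says that OV cannot be solved in $N^{2-\varepsilon}D^{O(1)}$ time for any $\varepsilon>0$. The stronger *3-OV hypothesis* excludes $N^{3-\varepsilon}D^{O(1)}$ time for 3-OV [Williams, 2005, Gao et al., 2017].

Several other hypotheses were refuted in 2026, including the 3SUM, APSP and strong exponential time hypotheses (see [Alman and Vassilevska Williams, 2026] and the account in [Bringmann and Gorbachev, 2026]). We use none of them. To our knowledge, the two hypotheses above remain open. We state our lower bounds as deterministic reductions, which also apply to randomized algorithms.

## 3. HOLD-OUT PREDICTIONS OF RANKRLS

Let $U=\{i,j\}$ be held out, and let $r_l=y_l-f(x_l)$. RankRLS chooses the function $f_{\overline U}$ that minimizes

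$$\frac12\sum_{l,l'\notin U}(r_l-r_{l'})^2+\lambda\|f\|_k^2=(m-2)\Big(\min_{b\in\mathbb R}\sum_{l\notin U}(r_l-b)^2+\mu\|f\|_k^2\Big),$$

where $\|f\|_k$ is the kernel norm and $\mu=\lambda/(m-2)$. This is ridge regression with a free intercept. We use $\mu$ as the parameter and define

$$\Delta_{ij}(\mu)=f_{\overline U}(x_i)-f_{\overline U}(x_j).$$

The *LPOCV error* $E(\mu)$ counts the pairs with $y_i>y_j$ and $\Delta_{ij}(\mu)<0$, with ties counted as one half. For two classes of sizes $m_+$ and $m_-$, the LPOCV estimate of AUC is $1-E(\mu)/(m_+m_-)$.

For the linear kernel, the normal equations give

$$\Delta_{ij}(\mu)=(x_i-x_j)^{\mathrm T}(C_U+\mu I)^{-1}g_U. \tag{1}$$

Here $C_U=\sum_{l\notin U}(x_l-\bar x)(x_l-\bar x)^{\mathrm T}$ is the centered scatter matrix, $g_U=\sum_{l\notin U}y_l(x_l-\bar x)$, and $\bar x$ is the mean of the remaining inputs.

For any kernel, ridge regression with an intercept on all $m$ examples has the residual vector $MY$, where

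$$M=\mu(PKP+\mu I)^{-1}P.$$

The matrix $M$ is positive semidefinite with null space spanned by $\vec1$, so its submatrix $M_{UU}$ is positive definite. If $Y_U$ is replaced by the hold-out predictions, intercept included, then the hold-out solution also solves the full problem and has zero residuals on $U$. This gives the familiar formula (cf. [Pahikkala et al., 2006, An et al., 2007])

$$\Delta_{ij}(\mu)=y_i-y_j-(1,-1)(M_{UU})^{-1}(MY)_U. \tag{2}$$

Multiplying $M$ by a positive scalar does not change (2). Hence, for $\gamma>0$, using $\gamma K+I$ with parameter $\mu$ is equivalent to using $K$ with parameter $(\mu+1)/\gamma$.

## 4. SELECTING THE REGULARIZATION PARAMETER

We begin with the whole error curve. All proofs are in the appendix.

**Theorem 1.**

(a) *For every training set there are fewer than $m^3$ points that cut $(0,\infty)$ into open intervals on which $E$ is constant. If $K$ and $Y$ are rational with $m^{O(1)}$ bits, then $m^{3+o(1)}$ unit-cost operations suffice to isolate these points and to compute $E$ at and between them.*

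(b) *For every even $n\ge2$ there is a training set with $m=O(n)$ examples, labels $\pm1$ and a linear kernel, on which $E$ alternates between $n^2/2$ and $n^2/2+1$ along an increasing sequence of $(n-1)n^2+1$ parameter values.*

Thus the curve can have $\Theta(m^3)$ local minima, counting a constant piece once, and the exponent in (a) is optimal for listing the curve. Finding only the best candidate could still be easier. We study that question on a class of inputs for which short numbers suffice, so that the cost of exact arithmetic plays no role.

**Definition.** An instance consists of a training set with the linear kernel and distinct candidates $\mu_1,\dots,\mu_T$, where $T\le m$. It is *$c$-regular* if the following conditions hold.

1. There are at most $m$ features, and $x_l=\Gamma z_l$ with integer vectors $z_l$ and a diagonal matrix $\Gamma$. The scores are integers. The candidates and the diagonal entries of $\Gamma$ are powers of two, given by their exponents. The entries of the $z_l$, the scores and the exponents have absolute value at most $m^c$.
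2. After any two examples are removed, the centered scatter matrix of the remaining $z_l$ is $\succeq I$.
3. For all $t$, $|\Delta_{ij}(\mu_t)|\ge m^{-c}$ whenever $y_i>y_j$.

Call $a\in[0,1/2]$ *admissible* if a product of integer matrices with dimensions $m,m,\lceil m^a\rceil$, in any order, and $O(\log m)$-bit entries can be computed in $m^{2+o(1)}$ time. The value $0$ is trivially admissible, and $1/6$ is admissible by [Coppersmith, 1982]. Recent results quoted in [Bringmann and Gorbachev, 2026, Theorem 2.2] give $1/2$.

**Theorem 2.** *For fixed $c$ and admissible $a$, the errors $E(\mu_1),\dots,E(\mu_T)$ of a $c$-regular instance can be computed exactly in $m^{2+o(1)}(T+m^{1-a})$ time.*

For $T\ge m^{1-a}$, this is $m^{2+o(1)}$ per candidate with all preprocessing included. Our main result says that this is optimal under the OV hypothesis.

**Theorem 3.** *There is an absolute constant $c$ with the following property. Let $0<\varepsilon<\tau\le1$. Suppose that a candidate minimizing $E$ can be found in $O(m^{2+\tau-\varepsilon})$ time on all $c$-regular instances with labels $\pm1$ and $T\le m^\tau$. Then Positive Inner Product, and hence OV, can be solved in $N^{2-2\varepsilon/(2+\tau)}D^{O(1)}$ time.*

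The proof arranges the features in layers of different scales, which become active one by one as $\mu$ decreases. Each layer cancels the previous table of inner products and writes a new one into the differences $\Delta_{ij}$.

These scales span an exponential range. The next theorem avoids such scales, at the price of a stronger hypothesis and exponentially small margins. It also covers optimization over all $\lambda>0$.

**Theorem 4.** *Consider training sets with labels $\pm1$ and an integer kernel matrix $K\succeq I$ with $O(\log m)$-bit entries. Let $0<\varepsilon<1$, and suppose that one of the following tasks can be done in $O(m^{3-\varepsilon})$ time:*

(a) *finding a minimizer of the LPOCV error among at most $m$ given positive integer values of $\lambda$ with $O(\log m)$ bits;*

(b) *finding a number within distance $1$ of a minimizer over all $\lambda>0$.*

*Then 3-OV can be solved in $N^{3-\varepsilon}D^{O(1)}$ time.*

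## 5. DISCUSSION AND CONCLUSION

Under the OV hypothesis, the constant time per pair achieved by [Pahikkala et al., 2008] cannot be reduced by a polynomial factor through sharing work among up to $m$ candidates. This holds even when the only output is the best candidate.

Leave-one-out behaves differently. Its residuals are $(MY)_i/M_{ii}$, and once $PKP$ has been diagonalized, their numerators and denominators for $m$ candidates come from two $m\times m$ matrix products. The obstruction for LPOCV comes from the off-diagonal entries of $M$.

Theorems 2 and 3 match in the same machine model. Theorem 1(a) counts operations on long numbers, so it matches Theorem 4 only if the 3-OV hypothesis is also assumed for unit-cost operations. Our lower bounds concern exact minimization of the ranking error in the worst case. They do not cover approximate minimization of that error or the magnitude preserving loss. Nor do they cover data with both moderate scales and inverse polynomial margins.

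## 6. REFERENCES

[Abboud et al., 2015] Abboud, A., Vassilevska Williams, V., and Yu, H. (2015). Matching triangles and basing hardness on an extremely popular conjecture. In *STOC*.

[Airola et al., 2011] Airola, A., Pahikkala, T., Waegeman, W., De Baets, B., and Salakoski, T. (2011). An experimental comparison of cross-validation techniques for estimating the area under the ROC curve. *Computational Statistics & Data Analysis*, 55(4).

[Alman and Vassilevska Williams, 2026] Alman, J. and Vassilevska Williams, V. (2026). Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

[An et al., 2007] An, S., Liu, W., and Venkatesh, S. (2007). Fast cross-validation algorithms for least squares support vector machine and kernel ridge regression. *Pattern Recognition*, 40(8).

[Backurs et al., 2017] Backurs, A., Indyk, P., and Schmidt, L. (2017). On the fine-grained complexity of empirical risk minimization: Kernel methods and neural networks. In *NIPS*.

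[Bringmann and Gorbachev, 2026] Bringmann, K. and Gorbachev, E. (2026). Rectangular k-wise matrix multiplication, triangle listing, and unified fine-grained refutations. arXiv:2612.27091.

[Chan et al., 2022] Chan, T. M., Vassilevska Williams, V., and Xu, Y. (2022). Hardness for triangle problems under even more believable hypotheses: Reductions from real APSP, real 3SUM, and OV. In *STOC*.

[Coppersmith, 1982] Coppersmith, D. (1982). Rapid multiplication of rectangular matrices. *SIAM Journal on Computing*, 11(3).

[Cortes et al., 2007] Cortes, C., Mohri, M., and Rastogi, A. (2007). An alternative ranking problem for search engines. In *Workshop on Experimental Algorithms*.

[Gao et al., 2017] Gao, J., Impagliazzo, R., Kolokolova, A., and Williams, R. (2017). Completeness for first-order properties on sparse structures with algorithmic applications. In *SODA*.

[Gärtner et al., 2012] Gärtner, B., Jaggi, M., and Maria, C. (2012). An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 3(1).

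[Mahler, 1964] Mahler, K. (1964). An inequality for the discriminant of a polynomial. *Michigan Mathematical Journal*, 11(3).

[Neff and Reif, 1996] Neff, C. A. and Reif, J. H. (1996). An efficient algorithm for the complex roots problem. *Journal of Complexity*, 12(2).

[Pahikkala et al., 2006] Pahikkala, T., Boberg, J., and Salakoski, T. (2006). Fast n-fold cross-validation for regularized least-squares. In *SCAI*.

[Pahikkala et al., 2008] Pahikkala, T., Airola, A., Boberg, J., and Salakoski, T. (2008). Exact and efficient leave-pair-out cross-validation for ranking RLS. In *AKRR*.

[Pahikkala et al., 2009] Pahikkala, T., Tsivtsivadze, E., Airola, A., Järvinen, J., and Boberg, J. (2009). An efficient algorithm for learning to rank from preference graphs. *Machine Learning*, 75(1).

[Rifkin and Lippert, 2007] Rifkin, R. and Lippert, R. (2007). Notes on regularized least squares. Technical Report MIT-CSAIL-TR-2007-025.

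[Shibagaki et al., 2015] Shibagaki, A., Suzuki, Y., Karasuyama, M., and Takeuchi, I. (2015). Regularization path of cross-validation error lower bounds. arXiv:1502.02344.

[Stephenson et al., 2021] Stephenson, W. T., Frangella, Z., Udell, M., and Broderick, T. (2021). Can we globally optimize cross-validation loss? Quasiconvexity in ridge regression. arXiv:2107.09194.

[Williams, 2005] Williams, R. (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348(2–3).

[Zhou et al., 2015] Zhou, W., Labahn, G., and Storjohann, A. (2015). A deterministic algorithm for inverting a polynomial matrix. *Journal of Complexity*, 31(2).

## Appendix

We first embed prescribed examples in a training set in which all other oppositely labeled pairs are ordered correctly. Let $\phi_1,\dots,\phi_n,\phi'_1,\dots,\phi'_n,g\in\mathbb R^q$, and let $\Psi$ be a finite list of vectors in $\mathbb R^q$. Define

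$$s_+=g/2-\sum_i\phi_i,\qquad s_-=-g/2-\sum_j\phi'_j,$$

$$S_0=65\sum_i\phi_i\phi_i^{\mathrm T}+65\sum_j\phi'_j\phi_j'^{\mathrm T}+261(s_+s_+^{\mathrm T}+s_-s_-^{\mathrm T})+64gg^{\mathrm T},$$

and $S=S_0+\sum_{\psi\in\Psi}\psi\psi^{\mathrm T}$. Choose $L>0$ with $L^2\ge\|S\|$.

We write $(\phi,\eta;y)$ for an example with input $(\phi,\eta)\in\mathbb R^{q+1}$ and label $y$. The training set has three parts.

- The *probes* are $(\phi_i,0;1)$ and $(\phi'_j,0;-1)$.
- The *balancing examples* are $(2s_+,L;1)$, $(-s_+,2L;1)$, $(2s_-,-L;-1)$ and $(-s_-,-2L;-1)$.
- The *block* of a vector $\psi$ consists of 16 copies of each of the four examples $(\pm\psi/8,yL;y)$, $y=\pm1$. We include a block for each $\psi\in\Psi$ and for each of $8\phi_i$, $8\phi'_j$, $16s_+$, $16s_-$ and $8g$.

Thus $m=\Theta(n+|\Psi|)$. For a *probe pair*, $\Delta_{ij}$ refers to the $i$th positive and the $j$th negative probe.

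**Lemma 1.** *With the linear kernel, the following statements hold for every $\mu>0$.*

(a) *Every positive-negative pair other than a probe pair has $\Delta>0$. If $\mu\le L^2$, then $\Delta\ge1/12$.*

(b) *For a probe pair, put $v=\phi_i-\phi'_j$. Then $\Delta_{ij}=v^{\mathrm T}(S_{ij}+\mu I)^{-1}(g-v)$ for a matrix with $S-S_0\preceq S_{ij}\preceq S$.*

(c) *Let $R=(S+\mu I)^{-1}$. If $\phi_i^{\mathrm T}R\phi_i=\phi_j'^{\mathrm T}R\phi'_j$, then $\Delta_{ij}$ has the sign of $v^{\mathrm T}R(g-v)$.*

*Proof.* Summing over all examples gives

$$\sum y=0,\quad\sum(\phi,\eta)=0,\quad\sum\eta\phi=0,\quad\sum y\phi=g,\quad\sum\phi\phi^{\mathrm T}=S.$$

Let $h_1=\sum|\eta|$ and $h_2=\sum\eta^2$. The full scatter matrix is $\hat S=\operatorname{diag}(S,h_2)$, and $\hat g=\sum yx=(g,h_1)$.

Hold out a positive input $x$ and a negative input $x'$. Put $v=x-x'$, $u=x+x'$ and $\kappa=\frac12+\frac1{m-2}\le1$. The remaining labels sum to zero, so in (1) we have

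$$C_U=\hat S-\tfrac12vv^{\mathrm T}-\kappa uu^{\mathrm T},\qquad g_U=\hat g-v.$$

For a probe pair, the last coordinates of $u$ and $v$ vanish. The subtracted matrix is then at most $2\phi_i\phi_i^{\mathrm T}+2\phi'_j\phi_j'^{\mathrm T}\preceq S_0$. This proves (b).

Write $\langle p,p'\rangle=p^{\mathrm T}(\hat S+\mu I)^{-1}p'$. Let $w=(C_U+\mu I)^{-1}g_U$, $\Delta=v^{\mathrm T}w$ and $\Delta^+=u^{\mathrm T}w$. From $(\hat S+\mu I)w=\hat g-v+\frac12\Delta v+\kappa\Delta^+u$ we obtain

$$\Delta=\langle v,\hat g\rangle-\langle v,v\rangle+\tfrac12\langle v,v\rangle\Delta+\kappa\langle u,v\rangle\Delta^+, \tag{3}$$

$$\Delta^+=\langle u,\hat g\rangle-\langle u,v\rangle+\tfrac12\langle u,v\rangle\Delta+\kappa\langle u,u\rangle\Delta^+. \tag{4}$$

Put $\theta=Lh_1/(h_2+\mu)$. We have $Lh_1\le h_2\le2Lh_1$, $h_1\ge128L$ and $\|S\|\le h_2$. In particular, $\theta\le1$. The blocks ensure that $64\phi\phi^{\mathrm T}\preceq S$ whenever $\phi$ is $g$ or the first part of an input. Therefore

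$$\phi^{\mathrm T}R\phi\le\frac{\|S\|}{64(\|S\|+\mu)}\le\frac\theta{32},\qquad\frac{\eta^2}{h_2+\mu}\le\frac{4L\theta}{h_1}\le\frac\theta{32}.$$

Every input $x=(\phi,\eta)$ thus satisfies $\langle x,x\rangle\le\theta/16$ and, by Cauchy-Schwarz, $|\langle x,\hat g\rangle-\theta\eta/L|\le\theta/32$. It follows that

$$\langle v,v\rangle,\langle u,u\rangle\le\frac\theta4,\qquad|\langle u,v\rangle|=|\langle x,x\rangle-\langle x',x'\rangle|\le\frac\theta{16}.$$

Under the assumption of (c), $\langle u,v\rangle=0$. Then (3) reads $(1-\frac12\langle v,v\rangle)\Delta=\langle v,\hat g-v\rangle$, which proves (c).

For (a), let $\Theta=\max(|\Delta|,|\Delta^+|)$. Both $|\langle v,\hat g\rangle|$ and $|\langle u,\hat g\rangle|$ are at most $4+1/16$. Hence (3) and (4) give $\Theta\le9/2+\Theta/3$, and so $\Theta<7$. If at least one of the two examples is not a probe, the last coordinate of $v$ is at least $L$, and $\langle v,\hat g\rangle\ge15\theta/16$. Now (3) yields

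$$(1-\tfrac12\langle v,v\rangle)\Delta\ge\frac{15-4-7}{16}\,\theta.$$

Thus $\Delta\ge\theta/4>0$. Finally, $\mu\le L^2$ implies $\theta\ge1/3$. □

The next lemma writes a prescribed sequence of low-rank matrices into the hold-out differences. For $1\le i,j\le n$ and $1\le t\le T$, let $a_{it},b_{jt}\in\mathbb Z^D$ have entries of absolute value at most an integer $W\ge1$. Put $a_{i0}=b_{j0}=0$ and $F_t(i,j)=a_{it}^{\mathrm T}b_{jt}$. Extend $F_s$ to real $s\in[0,T]$ by linear interpolation.

**Lemma 2.** *There are a training set of the above form with $m=\Theta(n+TD)$, a number $0<\gamma\le(mW)^{O(1)}$ and a nonincreasing function $\mu(s)$ such that, for all $s\in(0,T]$ and all probe pairs,*

$$|\gamma\Delta_{ij}(\mu(s))-F_s(i,j)|\le1/2.$$

*All other positive-negative pairs have $\Delta(\mu(s))\ge1/12$. With the distinct candidates $\mu(1),\dots,\mu(T)$, conditions 1 and 2 of regularity hold with $(mW)^{O(1)}$ in place of $m^c$. The instance can be built with $O(m^2)$ operations on integers of that size.*

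*Proof.* Put $\hat a_{it}=(a_{it},a_{i,t-1})$ and $\hat b_{jt}=(b_{jt},-b_{j,t-1})$, so that $\hat a_{it}^{\mathrm T}\hat b_{jt}=F_t(i,j)-F_{t-1}(i,j)$. Let $H=8TDW^2$. We use $T$ layers of $2D+1$ coordinates. On layer $t$, set

$$\phi_i=(H\hat a_{it},\|\hat a_{it}\|^2),\qquad\phi'_j=(H\hat b_{jt},-\|\hat b_{jt}\|^2),\qquad g=(0,H^2).$$

Fix a probe pair. Let $v=\phi_i-\phi'_j$ and $\nu_t=\|\hat a_{it}\|^2+\|\hat b_{jt}\|^2\le4DW^2$. The contribution of layer $t$ to $v^{\mathrm T}(g-v)$ is

$$-H^2\|\hat a_{it}-\hat b_{jt}\|^2+\nu_t(H^2-\nu_t)=2H^2\big(F_t(i,j)-F_{t-1}(i,j)\big)-\nu_t^2.$$

Write $s=t-1+\xi$ with $0<\xi\le1$. Let $\Pi_s$ be diagonal, with entries $1$ on the layers before $t$, $\xi$ on layer $t$, and $0$ on later layers. The contributions telescope, and $\sum_t\nu_t^2\le H^2/4$, so

$$|v^{\mathrm T}\Pi_s(g-v)-2H^2F_s(i,j)|\le H^2/4. \tag{5}$$

Form $S_0$ from these vectors. Choose a power of two $\rho\ge8$, of size $(mW)^{O(1)}$, such that

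$$\rho^2\ge(\|S_0\|+1)\max(1,\|v\|\,\|g-v\|)$$

for all probe pairs. Crude bounds on the entries suffice for this choice.

Let $\Gamma$ multiply layer $t$ by $\rho^{2(T-t)}$. Apply the embedding to $\Gamma\phi_i$, $\Gamma\phi'_j$ and $\Gamma g$. Take $L=\rho^{2T}$, and let $\Psi$ consist of $\rho\Gamma e$ for all coordinate vectors $e$. The resulting matrix $S=\Gamma(S_0+\rho^2I)\Gamma$ has norm at most $L^2$, as required. By Lemma 1(b),

$$\Delta_{ij}(\mu)=v^{\mathrm T}(\rho^2I+S'+\mu\Gamma^{-2})^{-1}(g-v),\qquad0\preceq S'\preceq S_0.$$

Let $\omega$ be the point of $[1,\rho^4]$ nearest to $\rho^2(1-\xi)/\xi$, and define $\mu(s)=\omega\rho^{4(T-t)}$. This function is nonincreasing and at most $L^2$, and $\mu(t)=\rho^{4(T-t)}$.

The diagonal entries of $\mu(s)\Gamma^{-2}$ are at most $1$ before layer $t$, equal to $\omega$ on it, and at least $\rho^4$ after it. Hence $\rho^2(\rho^2I+\mu(s)\Gamma^{-2})^{-1}$ is within $\rho^{-2}$ of $\Pi_s$. Inserting $S'$ changes this matrix by at most $\|S_0\|/\rho^2$. The choice of $\rho$ now gives

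$$|\rho^2\Delta_{ij}(\mu(s))-v^{\mathrm T}\Pi_s(g-v)|\le1.$$

Together with (5), this proves the estimate for $\gamma=\rho^2/(2H^2)$. Lemma 1(a) handles the other pairs.

After the scaling $\operatorname{diag}(\Gamma,L)$ is removed, all inputs are integer vectors with entries of size $(mW)^{O(1)}$. They can be written down directly, and condition 1 holds. After any two examples are removed, every block of $\Psi$ retains a copy of each of its four examples. These copies have mean zero, and their unscaled scatter matrix is $\succeq I$. Adding examples cannot decrease a centered scatter matrix, so condition 2 holds. □

**Proof of Theorem 1.** (a) The matrix $\tilde M=\operatorname{adj}(PKP+\mu I)P$ is a positive multiple of $M$, and its entries are polynomials in $\mu$ of degree less than $m$. By (2), $\Delta_{ij}$ has the sign of

$$p_{ij}=(y_i-y_j)\det\tilde M_{UU}-(1,-1)\operatorname{adj}(\tilde M_{UU})(\tilde MY)_U.$$

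This polynomial has degree at most $2m-2$. If it is identically zero, the pair contributes a constant to $E$. The other polynomials have at most $\binom m2(2m-2)<m^3$ roots in total.

For the algorithm we use three known results.

- A nonsingular $m\times m$ polynomial matrix of degree one can be inverted in $m^{3+o(1)}$ field operations [Zhou et al., 2015].
- Distinct roots of an integer polynomial of degree $O(m)$ with $m^{O(1)}$-bit coefficients are at least $2^{-m^{O(1)}}$ apart ([Mahler, 1964], applied to the square-free part).
- All roots of such a polynomial, with multiplicities, can be approximated to any prescribed $m^{O(1)}$ bits in $m^{1+o(1)}$ unit-cost operations [Neff and Reif, 1996].

The first result, the characteristic polynomial and fast polynomial arithmetic give $\tilde M$ and all $p_{ij}$ in $m^{3+o(1)}$ operations. Clear denominators and apply the second result to the nonzero products $\mu\,p_{ij}p_{i'j'}$. This gives a common separation bound $\delta=2^{-m^{O(1)}}$ without forming the products.

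Approximate the roots of each nonzero $p_{ij}$ within $\delta/10$. These approximations determine which roots are real and positive, which coincide, and how they are ordered. Sort the positive roots and traverse them downwards. Initially each $p_{ij}$ has the sign of its leading coefficient, and it changes sign exactly at roots of odd multiplicity. Maintaining $E$ costs constant work per root.

(b) Apply Lemma 2 with $T=n$ and $D=2$. Let $r_t=0$ for odd $t$ and $r_t=n^2$ for even $t$, and put

$$a_{it}=(2r_t-2n(i-1)+1,\;1),\qquad b_{jt}=(-1)^j(1,\;-2j).$$

Number the probe pairs by $k=n(i-1)+j$. Since $n$ is even, for $1\le s\le n$ we have

$$F_s(i,j)=(-1)^k(2r_s-2k+1),$$

where $r_s$ interpolates the $r_t$ linearly. Whenever $r_s$ is an integer $r$, this value is odd and therefore has the sign of $\Delta_{ij}(\mu(s))$. The misordered pairs are then those with odd $k\le r$ and those with even $k>r$. Hence

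$$E(\mu(s))=\lceil r/2\rceil+n^2/2-\lfloor r/2\rfloor.$$

As $s$ runs from $1$ to $n$, the value $r_s$ crosses $[0,n^2]$ exactly $n-1$ times. This gives $(n-1)n^2$ alternations. The parameter values are distinct because $\mu(s)$ is monotone and consecutive errors differ. □

**Proof of Theorem 2.** Let $C_U$ and $g_U$ now be formed from the $z_l$, and put $\Lambda=\mu\Gamma^{-2}$. By (1),

$$\Delta_{ij}=(z_i-z_j)^{\mathrm T}(C_U+\Lambda)^{-1}g_U.$$

Obtain $\Lambda'$ by clipping the diagonal entries of $\Lambda$ to $[1/B,B]$, where $B$ is a power of two. Then $\Lambda-\Lambda'=D_1+\Lambda'D_2\Lambda$ for diagonal matrices of norm at most $1/B$. Here $D_1$ accounts for the raised entries, and $D_2$ equals $\Lambda'^{-1}-\Lambda^{-1}$ on the lowered entries.

Let $R=(C_U+\Lambda)^{-1}$ and $R'=(C_U+\Lambda')^{-1}$. Both have norm at most $1$ by condition 2. Also $\Lambda R=I-C_UR$ and $R'\Lambda'=I-R'C_U$. Therefore

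$$\|R'-R\|=\|R'(\Lambda-\Lambda')R\|\le2(1+\|C_U\|)^2/B.$$

For a suitable $B=m^{O(1)}$, clipping changes every $\Delta_{ij}$ by less than $m^{-c}/3$.

Let $Z$ have rows $z_l^{\mathrm T}$. The clipped differences are given by (2) with $M=A^{-1}P$, where

$$A=I+PZ\Lambda'^{-1}Z^{\mathrm T}P.$$

We have $I\preceq A\preceq m^{O(1)}I$ and $M_{UU}\succeq(1-2/m)\|A\|^{-1}I$. By condition 3, a sufficiently accurate $O(\log m)$-bit approximation of $A^{-1}$ thus determines every required sign, and hence $E$, in $m^{2+o(1)}$ time.

Process the candidates in increasing order. Since $\mu$ at least doubles at each step, each entry of $\Lambda'$ changes only $O(\log m)$ times. Start from $A=I$, and insert or change the weights $\Lambda'^{-1}_{kk}$ in batches of at most $m^a$. There are $O(T+m^{1-a}\log m)$ batches, and all intermediate matrices lie between $I$ and $m^{O(1)}I$.

A batch adds $V\Theta V^{\mathrm T}$ to $A$, where $V$ consists of columns of $PZ$ and $\Theta$ is diagonal. We update the stored approximate inverse $G$ by the Sherman-Morrison-Woodbury formula

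$$G'=G-GV(I+\Theta V^{\mathrm T}GV)^{-1}\Theta V^{\mathrm T}G.$$

The middle matrix has order at most $\sqrt m$. Fraction-free elimination inverts it exactly in $m^{2+o(1)}$ time. We round this inverse, perform the products in $m^{2+o(1)}$ time, and round again. With $O(\log m)$ bits, this gives $G'$ within any prescribed inverse polynomial error $\delta$.

It remains to bound the accumulated error. Suppose that $G^{-1}=A+X$ with $\|X\|\le1/2$. The exact update is $(A+V\Theta V^{\mathrm T}+X)^{-1}$, with the same $X$. Perturbing it by a sufficiently small $\delta$ changes its inverse by at most $m^{O(1)}\delta$. The errors in $X$ therefore add over the batches, and a suitable $\delta=m^{-O(1)}$ keeps them as small as required. □

**Proof of Theorem 3.** Take an instance of Positive Inner Product. Replace $a$ by $(2a,-1)$ and $b$ by $(b,1)$. All inner products become odd, and the same pairs have positive inner product as before.

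Put $r=\lceil N^{\tau/(2+\tau)}\rceil$ and $n=\lceil r^{2/\tau}\rceil$. Then $nr\ge N$ and $n=O(N^{2/(2+\tau)})$. Split each list into $r$ groups of $n$ vectors, repeating vectors if necessary. Number the pairs of groups by $t=1,\dots,T$, where $T=r^2\le n^\tau$. Let $a_{it}$ and $b_{jt}$ be the vectors of the $t$th pair of groups.

Lemma 2 gives an instance with $m=O(nD)$ and $T\le m^\tau$. Since $N\le m^2$ and $D\le m$, we may take $W\le2m^3$. Every $F_t(i,j)$ is odd, so $\Delta_{ij}(\mu(t))$ has the same sign and has absolute value at least $1/(2\gamma)$. The instance is therefore $c$-regular for an absolute constant $c$, and

$$E(\mu(t))=n^2-\#\{(i,j):a_{it}^{\mathrm T}b_{jt}>0\}.$$

If any inner product is positive, then one occurs in the pair of groups belonging to any minimizer. We run the assumed algorithm once and check that pair of groups directly. The total time is

$$O(m^2+m^{2+\tau-\varepsilon}+n^2D)=N^{2-2\varepsilon/(2+\tau)}D^{O(1)}.\qquad\square$$

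**Proof of Theorem 4.** Let $a_i,b_j,c_t\in\{0,1\}^D$, $1\le i,j,t\le n=N$, be a 3-OV instance. We build matrices whose resolvents vanish at prescribed points of the form $3t^2$.

*Chains.* Let $\zeta_1,\dots,\zeta_\ell$ be a palindromic integer sequence of even length $\ell\le4n$, and let $\sigma\ge200n^2$. Its *chain* has coordinate vectors $e_0,\dots,e_\ell,f_1,\dots,f_\ell$. The chain matrix is the sum of $\psi\psi^{\mathrm T}$ over the vectors

$$\sqrt\sigma\,e_k\quad(0\le k\le\ell),\qquad e_{k-1}-e_k,\quad2e_{k-1}+2e_k+\zeta_kf_k\quad(1\le k\le\ell). \tag{6}$$

We call $e_0$ and $e_\ell$ its *terminals*. Add $\mu I$ and eliminate the $f_k$. The Schur complement is the tridiagonal matrix

$$J=(\sigma+\mu)I+\sum_k(e_{k-1}-e_k)(e_{k-1}-e_k)^{\mathrm T}+\sum_k\frac{4\mu}{\zeta_k^2+\mu}(e_{k-1}+e_k)(e_{k-1}+e_k)^{\mathrm T}.$$

Its off-diagonal entries are $\beta_k=(3\mu-\zeta_k^2)/(\mu+\zeta_k^2)$. Its eigenvalues lie in $[\sigma+\mu,\sigma+\mu+20]$. Since $\sigma\ge40(\ell+1)$, we get

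$$(\sigma+\mu)^{\ell+1}\le\det J\le2(\sigma+\mu)^{\ell+1}.$$

By symmetry, $(J^{-1})_{00}=(J^{-1})_{\ell\ell}$. By the cofactor formula, the *response* of the chain is

$$r(\mu)=(J^{-1})_{0\ell}=\frac{\prod_{k\le\ell/2}\beta_k^2}{\det J}\ge0.$$

For $s=1,\dots,D$, chain $s$ has length $2n$. For $t\le n$, its $t$th entry is $3t$ if $c_{ts}=0$, and $0$ otherwise. Chain $0$ consists of $4n$ zeros. Their responses satisfy $r_0>0$ and

$$r_s(3t^2)=0\quad\text{if }c_{ts}=0. \tag{7}$$

Say that $\mu$ *belongs to* $t$ if $|\mu-3k^2|\ge4$ for all $k\in\{1,\dots,n\}\setminus\{t\}$. Suppose that this holds and that $c_{ts}=1$. Each factor $\beta_k$, $k\le n$, of chain $s$ then either equals $3$ or satisfies

$$|\beta_k|=\frac{3|\mu-3k^2|}{\mu+9k^2}\ge\frac{12}{4+12n^2}\ge\frac1{2n^2}.$$

Consequently,

$$\frac{r_s(\mu)}{r_0(\mu)}\ge\frac12\Big(\frac{\sigma}{18n^2}\Big)^{2n}>1\quad\text{if }\mu\text{ belongs to }t\text{ and }c_{ts}=1. \tag{8}$$

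*Probes.* We use copies of the chains on disjoint coordinates. A copy of *type* $(\alpha_i,\alpha'_j,\chi)$, with bits $\alpha_i,\alpha'_j$ and a sign $\chi$, carries the components

$$\phi_i=2\alpha_ie_0,\qquad\phi'_j=2\chi\alpha'_je_\ell,\qquad g=2(e_0-\chi e_\ell).$$

For each $s\ge1$, take three copies of chain $s$, of types $(a_{is},b_{js},-1)$, $(a_{is},0,1)$ and $(0,b_{js},1)$. Take one copy of chain $0$, of type $(1,0,-1)$. Give each of these copies a partner with the same chain and sign and with both bits complemented.

We choose $\Psi$ so that $S$ is exactly the direct sum of the chain matrices. The matrix $S_0$ is integral, has entries $O(n^2)$, and is supported on the $O(D)$ terminals. It does not depend on $\sigma$. Take $\sigma=O(n^2D)$ to be a power of four that is at least $200n^2$ and at least every absolute row sum of $S_0$.

On the terminals, $\sigma I-S_0$ is diagonally dominant. It is therefore a nonnegative integer combination of matrices $ee^{\mathrm T}$ and $(e\pm e')(e\pm e')^{\mathrm T}$, where $e,e'$ are terminals. Binary expansion writes each coefficient as a sum of $O(\log\sigma)$ squares. Thus this matrix is a sum of $O(D^2\log\sigma)$ matrices $\psi\psi^{\mathrm T}$ with integer $\psi$. Let $\Psi$ consist of these vectors and of all vectors (6), except the vectors $\sqrt\sigma\,e_k$ at terminals. Choose an integer $L$ of polynomial size with $L^2\ge\|S\|$.

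Let $R=(S+\mu I)^{-1}$. A copy and its partner together contribute $4(J^{-1})_{00}$ to $\phi_i^{\mathrm T}R\phi_i$, and the same amount to $\phi_j'^{\mathrm T}R\phi'_j$. Lemma 1(c) therefore applies. Since $\alpha(1-\alpha)=0$ for a bit, a copy contributes $-4\chi r(\mu)(\alpha_i\oplus\alpha'_j)$ to $v^{\mathrm T}R(g-v)$, and so does its partner. Using $(\alpha\oplus\alpha')-\alpha-\alpha'=-2\alpha\alpha'$, we conclude that

$$\operatorname{sign}\Delta_{ij}(\mu)=\operatorname{sign}\Big(r_0(\mu)-2\sum_{s=1}^Da_{is}b_{js}r_s(\mu)\Big). \tag{9}$$

*Decoding.* Suppose that an orthogonal triple $(i,j,t)$ exists. By (7), (9) and Lemma 1(a), $E(3t^2)<n^2$. Hence every minimizer $\mu^*$ over a set containing $3\cdot1^2,\dots,3n^2$ has $\Delta_{i'j'}(\mu^*)\ge0$ for some probe pair.

Given a number within $1/2$ of $\mu^*$, let $3t_*^2$ be the nearest of these $n$ points. They are at least $9$ apart, so $\mu^*$ belongs to $t_*$. By (8) and (9), the triple $(i',j',t_*)$ is orthogonal. Testing all pairs against $c_{t_*}$ thus decides the instance in $O(n^2D)$ time.

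Finally, let $X$ have the constructed inputs as rows. The matrix $8X$ is integral, so $K=64XX^{\mathrm T}+I$ is an integer matrix with $O(\log m)$-bit entries and $K\succeq I$. By the observation after (2), the parameter $\lambda$ for $K$ corresponds to $\mu=(\lambda/(m-2)+1)/64$ above. The candidates $\lambda_t=(m-2)(192t^2-1)$ correspond to $3t^2$, and an error of $1$ in $\lambda$ changes $\mu$ by less than $1/2$. Either task in the theorem therefore permits decoding.

We have $m=O(nD+D^2\log\sigma)\le nD^{O(1)}$. Each input has $O(D)$ nonzero coordinates, so $K$ can be formed in $O(m^2D)$ time. The total time is $N^{3-\varepsilon}D^{O(1)}$. □
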